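\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf A Short Stability Proof for Quasi-Static Control of a Quadrotor with a Slung Payload and One Failed Rotor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Al~Lawati and Akhtar on quasi-static feedback for a quadrotor that carries a slung payload and has lost one rotor. The theorem assumes stabilizing gains and concerns solutions that remain in the regular domain of the feedback. Along them, the transverse state decays exponentially, the path-following manifold is invariant, and the body angular velocity is bounded if the applied torque is. We show that, under the thrust law, the torque reaches the payload through two oblique projections, one along the thrust axis and one along the cable. Each acts on the plane orthogonal to its own kernel and is therefore injective. The relative degree, the decoupling matrix, and its invertibility follow together, with no angle coordinates and no determinant. A scalar inequality for the angular momentum bounds the angular velocity. On the corresponding regular domain, the same proof covers paths of nonconstant height.
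\end{abstract}

\section{Introduction}
A quadrotor unmanned aerial vehicle (UAV) can transport a load by hanging it from a cable. The resulting slung payload system (SPS) has eight degrees of freedom, and only three inputs remain if a rotor stops. Al~Lawati and Akhtar~\cite{LawAkhSPS} recently designed a quasi-static feedback (QSF) that steers the payload of such a system along a horizontal path. Their main result~\cite[Thm.~3]{LawAkhSPS} applies to solutions that stay in a regular domain, on which the feedback is nonsingular, the thrust is positive, and the cable is taut. In this paper, we prove that result by a simpler argument.

The structure we use goes back to~\cite{SreLeeKum13}, where the healthy SPS is shown to be differentially flat: the payload acceleration determines the cable direction, whose acceleration in turn determines the thrust axis. A related cascade is used for control design in~\cite{PerHerDim16}. QSF for flat systems is developed in~\cite{DelRud98,GstKolSch24}, and the work of~\cite{LawLyn24} treats path following for the healthy SPS. For a UAV with a failed rotor and no payload, path following is achieved by dynamic feedback in~\cite{AkhWasNie13} and by QSF in~\cite{LawAkhUAV}. The latter allows paths of nonconstant height and, like~\cite{LawAkhSPS}, establishes invertibility of the decoupling matrix through its determinant.

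The only earlier proof of the theorem known to us is that of~\cite{LawAkhSPS}. It first reports the decoupling matrix obtained by differentiating the outputs six times, without displaying that calculation. It then evaluates the determinant using the Cauchy--Binet formula and triple products, and examines each factor. Finally, it proves input-to-state stability (ISS) of the rotational dynamics from the kinetic energy, using Young's inequality, the comparison lemma, and conversions between energy and norm.

The contributions of this paper are as follows:
\begin{enumerate}
\item \textbf{Decoupling by two projections:} On the regular domain, Lemma~\ref{lem:dec} derives the decoupling matrix as a product of four injective maps between planes. This one step replaces both the sixth-order calculation and the determinant.
\item \textbf{A direct angular velocity bound:} Lemma~\ref{lem:mom} obtains the ISS estimate, for diagonal inertia and positive diagonal damping, from the norm of the angular momentum.
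\item \textbf{The full theorem:} Theorem~\ref{thm:main} contains~\cite[Thm.~3]{LawAkhSPS}, for the same feedback. It is likewise restricted to solutions in the regular domain, and its angular velocity bound assumes bounded torque. It does not require a horizontal path.
\end{enumerate}
The controller, and the last step from a Hurwitz matrix to stability, are those of~\cite{LawAkhSPS}. The chain rule for triangular systems is standard in feedback linearization~\cite{Isi95}, and Lemma~\ref{lem:mom} is an instance of the classical trapping argument for forced dissipative systems~\cite{Lor63}. What we add is the factorization into projections. No result of these works is used as a step in our proofs.

Sections~\ref{sec:model} and~\ref{sec:problem} recall the model and the control problem. Section~\ref{sec:qsf} derives the feedback, and Section~\ref{sec:stab} proves the theorem. An example and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:conc}.

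\section{Modeling}\label{sec:model}
We use the model of~\cite{LawAkhSPS}, which is based on~\cite{SreLeeKum13}, with $e_3$ pointing down. The payload has position $p$ and velocity $v$. The unit vector $q$ is directed along the cable toward the payload, and its angular velocity $\omega$ is orthogonal to $q$. The UAV has attitude $R=[b_1\ b_2\ b_3]\in SO(3)$ and body angular velocity $\Omega$. With thrust $u_t$ and torque $\tau$, the state $x=(p,v,q,\omega,R,\Omega)$ obeys
\begin{subequations}\label{eq:sps}
\begin{align}
\dot p&=v, & \dot v&=ge_3-\lambda q,\label{eq:load}\\
\dot q&=\omega\times q, & \dot\omega&=\frac{u_t}{m_qL}\,q\times b_3,\label{eq:cable}\\
\dot R&=R\hat\Omega, & \dot\Omega&=J^{-1}(\tau-\Omega\times J\Omega)-k_\Omega\Omega,\label{eq:body}
\end{align}
\end{subequations}
where $\hat\Omega w=\Omega\times w$ and
\begin{equation}\label{eq:lambda}
M\lambda:=m_qL\norm{\omega}^2+u_t\dotp{b_3}{q}.
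\end{equation}
Here $m_q$ is the UAV mass, $M$ the total mass, $L$ the cable length, and $g$ the gravitational acceleration. The inertia $J=\diag(J_1,J_2,J_3)$ and the damping $k_\Omega$ are diagonal with positive diagonal entries. The scalar $\lambda$ is the cable tension per unit payload mass.

The loss of a rotor imposes the constraint
\begin{equation}\label{eq:fault}
\tau_1=c_1u_t-c_2\tau_3,
\end{equation}
with constants $c_1,c_2>0$. The free inputs are thus $u_t$ and $\tilde\tau:=\col(\tau_2,\tau_3)$. The faulty system~\cite[(10)]{LawAkhSPS} is \eqref{eq:sps}--\eqref{eq:fault} written in angle coordinates.

It is convenient to write the cable dynamics in second-order form. By~\eqref{eq:cable}, $\norm{\dot q}=\norm{\omega}$ and $\ddot q=\dot\omega\times q-\norm{\omega}^2q$. Since $(q\times b_3)\times q=b_3-\dotp{b_3}{q}q$, this reads
\begin{equation}\label{eq:qdd}
m_qL\,\ddot q=u_tb_3-M\lambda q.
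\end{equation}

\section{Problem Formulation}\label{sec:problem}
Let $h_1,h_2,h_3$ be smooth functions on an open set $\cN_\cC\subset\R^3$ on which their gradients are linearly independent. The path is
\[
\cC=\{p\in\cN_\cC:\ h_1(p)=h_2(p)=0\},
\]
and $h_3$ is a coordinate along it. We write $n:=\nabla h_2(p)$. The setting of~\cite{LawAkhSPS} is the horizontal case, in which $h_2=p_3-r^*$ and $n=e_3$.

\begin{problem}[cf.~\cite{LawAkhSPS}]\label{prob}
Find a state feedback for \eqref{eq:sps}--\eqref{eq:fault} with the following properties along solutions that remain in its domain:
\begin{enumerate}[label=\textbf{G\arabic*}]
\item The path errors $h_1$ and $h_2$ decay exponentially.
\item A set of states with $p\in\cC$, the path-following manifold, is invariant.
\item The motion of $h_3$ is assigned by a separate input.
\item Bounded torque implies bounded $\Omega$.
\end{enumerate}
\end{problem}

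\section{Solution using a QSF}\label{sec:qsf}
The thrust is used to control $h_2$. Let $z_2:=\col(h_2,\dot h_2)$ and $\nu_2:=-K_2z_2$ with $K_2\in\R^{1\times2}$, and define
\begin{align*}
\rho&:=v^\top(\nabla^2h_2)v+g\dotp{n}{e_3}-\nu_2,\\
s&:=\frac{M\rho}{\dotp{q}{n}}-m_qL\norm{\dot q}^2.
\end{align*}
The \emph{regular domain} is the open set
\[
\cD:=\{x:\ p\in\cN_\cC,\ \dotp{q}{n}>0,\ \dotp{b_3}{q}>0,\ s>0\},
\]
and the thrust law is
\begin{equation}\label{eq:ut}
u_t=\frac{s}{\dotp{b_3}{q}}.
\end{equation}
On $\cD$ we have $u_t>0$, and hence $\lambda>0$ by~\eqref{eq:lambda}. Substituting~\eqref{eq:ut} in~\eqref{eq:lambda} gives $\lambda=\rho/\dotp{q}{n}$. Therefore, by~\eqref{eq:load},
\begin{equation}\label{eq:h2}
\ddot h_2=\rho+\nu_2-\lambda\dotp{q}{n}=\nu_2.
\end{equation}
Let $\bar f$ be the vector field of \eqref{eq:sps}--\eqref{eq:fault} under~\eqref{eq:ut} with $\tilde\tau=0$.

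Under the thrust law, the payload, the cable, and the thrust axis form a chain:
\begin{subequations}\label{eq:chain}
\begin{align}
\ddot p&=ge_3-\rho\,\frac{q}{\dotp{q}{n}},\label{eq:c1}\\
m_qL\,\ddot q&=s\,\frac{b_3}{\dotp{b_3}{q}}-M\lambda q,\label{eq:c2}\\
\ddot b_3&=B\tilde\tau+\delta(x),\qquad
B:=\begin{bmatrix}\dfrac{b_1}{J_2}&\dfrac{c_2b_2}{J_1}\end{bmatrix}.\label{eq:c3}
\end{align}
\end{subequations}
The first two lines are~\eqref{eq:load} and~\eqref{eq:qdd}. The third follows by differentiating $\dot b_3=\Omega_2b_1-\Omega_1b_2$ and using~\eqref{eq:body} and~\eqref{eq:fault}; the smooth function $\delta$ collects the terms free of $\tilde\tau$. Note that $\rho$ and $n$ depend only on $(p,\dot p)$, while $s$ and $\lambda$ depend only on $(p,\dot p,q,\dot q)$.

Both~\eqref{eq:c1} and~\eqref{eq:c2} involve a map of the form $a\mapsto a/\dotp{a}{c}$. Its Jacobian is $P_{a,c}/\dotp{a}{c}$, where
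\[
P_{a,c}:=I-\frac{a\,c^\top}{\dotp{a}{c}}
\]
is the projection onto the plane $c^\perp$ along $a$. The kernel of $P_{a,c}$ is the line $\R a$, so
\begin{equation}\label{eq:inj}
P_{a,c}\ \text{maps $a^\perp$ injectively into $c^\perp$.}
\end{equation}

\begin{lemma}\label{lem:dec}
Apply~\eqref{eq:ut} on $\cD$. Then $h_i^{(k)}=L_{\bar f}^kh_i$ for $i=1,3$ and $k\le5$, whatever the value of $\tilde\tau$, and
\begin{equation}\label{eq:six}
\begin{bmatrix}h_1^{(6)}\\ h_3^{(6)}\end{bmatrix}
=\tilde A\tilde\tau+
\begin{bmatrix}L_{\bar f}^6h_1\\ L_{\bar f}^6h_3\end{bmatrix},
\end{equation}
where, with $H:=[\nabla h_1\ \ \nabla h_3]^\top$,
\begin{equation}\label{eq:A}
\tilde A=-\frac{\lambda u_t}{m_qL}\,H\,P_{q,n}\,P_{b_3,q}\,B.
\end{equation}
The matrix $\tilde A$ is invertible at every point of $\cD$.
\end{lemma}

\begin{proof}
Put $(y_1,\dots,y_6):=(p,\dot p,q,\dot q,b_3,\dot b_3)$. By~\eqref{eq:chain},
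\[
\dot y_k=F_k(y_1,\dots,y_{k+1}),\qquad k=1,\dots,5,
\]
where we regard the $F_k$ as smooth functions of unconstrained vectors in $\R^3$. The Jacobians $D_k:=\partial F_k/\partial y_{k+1}$ are $D_1=D_3=D_5=I$ and
\[
D_2=-\lambda P_{q,n},\qquad D_4=\frac{u_t}{m_qL}P_{b_3,q}.
\]
If $\varphi$ is a smooth function of $y_1,\dots,y_k$ with $k\le5$, then $\dot\varphi=\sum_{j\le k}(\partial\varphi/\partial y_j)F_j$ is a smooth function of $y_1,\dots,y_{k+1}$. Since $y_{k+1}$ enters only through $F_k$, we have $\partial\dot\varphi/\partial y_{k+1}=(\partial\varphi/\partial y_k)D_k$. Starting from $\varphi=h_i(y_1)$, we find that $h_i,\dots,h_i^{(5)}$ are functions of the state alone, and that
\[
\partial h_i^{(5)}/\partial y_6=\nabla h_i^\top D_2D_4.
\]
One more derivative, with $\dot y_6=B\tilde\tau+\delta$, gives~\eqref{eq:A} as the coefficient of $\tilde\tau$. Setting $\tilde\tau=0$ identifies the Lie derivatives.

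Up to the nonzero scalar $-\lambda u_t/(m_qL)$, the matrix $\tilde A$ is the composition
\[
\R^2\xrightarrow{\ B\ }b_3^\perp\xrightarrow{P_{b_3,q}}q^\perp
\xrightarrow{P_{q,n}}n^\perp\xrightarrow{\ H\ }\R^2.
\]
The first map is injective because $b_1,b_2$ are independent and $c_2\ne0$. The next two are injective by~\eqref{eq:inj}. The last is injective because only the zero vector is orthogonal to all of $\nabla h_1$, $n=\nabla h_2$, and $\nabla h_3$. Hence $\tilde A$ is invertible.
\end{proof}

Let $z_1:=\col(h_1,L_{\bar f}h_1,\dots,L_{\bar f}^5h_1)$ and $\nu_1:=-K_1z_1$ with $K_1\in\R^{1\times6}$. Given a tangential command $\nu_3$, the torque law is
\begin{equation}\label{eq:tau}
\tilde\tau=\tilde A^{-1}
\begin{bmatrix}\nu_1-L_{\bar f}^6h_1\\ \nu_3-L_{\bar f}^6h_3\end{bmatrix}.
\end{equation}

\begin{remark}\label{rem:same}
For a horizontal path, \eqref{eq:ut} and \eqref{eq:tau} are exactly the feedback of~\cite{LawAkhSPS}. Indeed, then $\rho=g-\nu_2$ and, in the notation used there, $\dotp{q}{n}=c_\alpha c_\beta$ and $s=M(L_f^2h_2-\nu_2)/(c_\alpha c_\beta)$. So~\eqref{eq:ut} is~\cite[(16)]{LawAkhSPS}, and their domain $\cX_d$ is the part of $\cD$ covered by their Euler angles. To compare the matrices, write $P_{a,c}w=c\times(w\times a)/\dotp{a}{c}$, which gives
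\begin{align*}
P_{b_3,q}B&=\frac{1}{\dotp{b_3}{q}}
\begin{bmatrix}\dfrac{b_2\times q}{J_2}&-\dfrac{c_2\,b_1\times q}{J_1}\end{bmatrix},\\
\nabla h_i^\top P_{q,n}w&=\frac{\dotp{\nabla h_i\times n}{w\times q}}{\dotp{q}{n}}.
\end{align*}
Inserting these in~\eqref{eq:A} yields~\cite[(18)]{LawAkhSPS}, with the scalar factor $\sigma=-u_t\rho/(m_qL\dotp{b_3}{q}\dotp{q}{n}^2)$. Thus~\eqref{eq:tau} is~\cite[(25)]{LawAkhSPS}.
\end{remark}

\section{Stability analysis}\label{sec:stab}
The transverse state is $z^\pitchfork:=\col(z_1,z_2)\in\R^8$, and the path-following manifold is
\[
\cX^*:=\{x\in\cD:\ z^\pitchfork(x)=0\}.
\]
We denote by $(A_{cm},B_{cm})$ the Brunovsky pair of a chain of $m$ integrators, and by $k_0>0$ the smallest diagonal entry of $k_\Omega$. We first bound the rotational motion.

\begin{lemma}\label{lem:mom}
Let $\Omega$ solve~\eqref{eq:body} on $[0,t_f)$, with $\norm{\tau}\le\bar\tau$ on this interval. Then, for $0\le t<t_f$,
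\begin{equation}\label{eq:bound}
\norm{J\Omega(t)}\le e^{-k_0t}\norm{J\Omega(0)}+\bar\tau/k_0.
\end{equation}
\end{lemma}

\begin{proof}
Diagonal matrices commute, so $\Pi:=J\Omega$ satisfies $\dot\Pi=\tau-\Omega\times\Pi-k_\Omega\Pi$. The cross product is orthogonal to $\Pi$, and hence $\frac{d}{dt}\norm{\Pi}\le\bar\tau-k_0\norm{\Pi}$ wherever $\Pi\ne0$. The continuous function $W:=e^{k_0t}(\norm{\Pi}-\bar\tau/k_0)$ is therefore nonincreasing on every interval on which it is positive. Thus $W(t)\le\max\{W(0),0\}\le\norm{\Pi(0)}$, which is~\eqref{eq:bound}.
\end{proof}

\begin{theorem}\label{thm:main}
Apply the feedback \eqref{eq:ut}, \eqref{eq:tau} to the faulty SPS \eqref{eq:sps}--\eqref{eq:fault}. Suppose that $\nu_3$ is locally Lipschitz and that
\[
A_{\rm cl}:=\diag(A_{c6}-B_{c6}K_1,\ A_{c2}-B_{c2}K_2)
\]
is Hurwitz. Then the feedback is well defined and locally Lipschitz on $\cD$. There are constants $C,\mu>0$, depending only on $K_1$ and $K_2$, such that every closed-loop solution $x:[0,t_f)\to\cD$, with $t_f\le\infty$, has the following properties on $[0,t_f)$:
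\begin{enumerate}[label=(\roman*)]
\item $\norm{z^\pitchfork(t)}\le Ce^{-\mu t}\norm{z^\pitchfork(0)}$;
\item if $x(0)\in\cX^*$, then $x(t)\in\cX^*$;
\item $h_3^{(6)}=\nu_3$;
\item if $\tau$ is bounded, then so is $\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dec}, $\tilde A^{-1}$ exists and is smooth on $\cD$, which gives the first assertion. Substituting~\eqref{eq:tau} in~\eqref{eq:six} gives (iii) and $h_1^{(6)}=-K_1z_1$. Together with~\eqref{eq:h2}, this means $\dot z^\pitchfork=A_{\rm cl}z^\pitchfork$. Hence $z^\pitchfork(t)=e^{A_{\rm cl}t}z^\pitchfork(0)$, and (i) and (ii) follow. Since $J$ is invertible, (iv) follows from Lemma~\ref{lem:mom}.
\end{proof}

Properties (i)--(iv) are the goals \textbf{G1}--\textbf{G4} of Problem~\ref{prob}. By Remark~\ref{rem:same}, taking $h_2=p_3-r^*$ and restricting to solutions in $\cX_d\subset\cD$ gives every conclusion of~\cite[Thm.~3]{LawAkhSPS} under its original hypotheses. Lemmas~\ref{lem:dec} and~\ref{lem:mom} also recover the invertibility and ISS statements of~\cite[Lems.~1 and~2]{LawAkhSPS}.

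\begin{remark}
As in~\cite{LawAkhSPS}, remaining in the regular domain is a hypothesis, and so is the torque bound in (iv). The theorem does not assert that the individual rotor thrusts are nonnegative.
\end{remark}

\section{Example}\label{sec:ex}
The simulations in~\cite{LawAkhSPS} already illustrate the feedback, so we give a calculation that can be checked by hand. Let $d>0$, let $\zeta$ be smooth, and take
\begin{gather*}
h_1=p_1^2+p_2^2-d^2,\qquad h_2=p_3-\zeta(p_1,p_2),\\
h_3=d\operatorname{atan2}(p_2,p_1)
\end{gather*}
on the half-space $p_1>0$. The gradients of $h_1$ and $h_3$ span the horizontal plane and $\dotp{n}{e_3}=1$, so the three gradients are independent. A constant $\zeta$ gives an arc of the circle used in~\cite{LawAkhSPS}.

Consider the state with $p=(d,0,\zeta(d,0))$, $v=\omega=0$, $q=e_3$, and $R=I$. It lies in $\cD$, with $\lambda=g$ and $u_t=Mg$. Both projections change only vertical components, which $H$ ignores. Therefore
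\[
\tilde A=-\frac{Mg^2}{m_qL}\diag\Big(\frac{2d}{J_2},\ \frac{c_2}{J_1}\Big).
\]
For constant $\zeta$, the determinant of this matrix agrees with~\cite[(19)]{LawAkhSPS}.

\section{Conclusions}\label{sec:conc}
Under the thrust law, the faulty SPS is a chain of three second-order systems, and the Jacobians that link them are multiples of oblique projections. This yields the decoupling matrix and its invertibility on the regular domain at once. Together with a scalar bound on the angular momentum, it proves the theorem of~\cite{LawAkhSPS} for solutions in that domain, whether or not the path is horizontal.

\end{document}
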